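\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools,enumerate}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\Leff}{L_{\mathrm{eff}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title{\LARGE\bf A Roots-of-Unity Condition for Scale-Free Consensus of Linear SISO Agents with Bursty Non-Reciprocal Packet Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
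\maketitle

\begin{abstract}
The scalable stability test of Hespe and Werner admits packet loss that is correlated in time, or loss that affects the two directions of a link independently, but not both. This paper determines what happens when both occur. We ask which single-input single-output plants admit one linear time-invariant controller, driven by the sum of the received output differences, that gives mean-square consensus of plant and controller states on all connected graphs of bounded degree. The transition probabilities of the links are symmetric and range over a non-degenerate closed interval in $(0,1)$. Under either effect alone, these are exactly the neutrally stable plants. Under both, there must in addition be an equation $z^m=1$ or $z^m=-1$ that is solved by all unit-circle poles of the plant and by none of its zeros, however narrow the interval. The condition is also sufficient, even for directed graphs with a spanning tree and asymmetric probabilities.
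\end{abstract}

\section{Introduction}\label{sec:intro}
A controller for a multi-agent system (MAS) is called scale-free if it keeps working, without retuning, when agents are added. For reliable communication, such controllers are well understood. In particular, neutrally stable agents can be synchronised on every fixed graph with a spanning tree and bounded weights, be it directed or not \cite{Tuna2008,Liu2024}.

Packet loss turns the MAS into a Markov jump linear system (MJLS) \cite{Costa2005} with exponentially many modes. Consensus under Markovian links has been characterised for scalar integrators \cite{Matei2009}, and conditions for general agents on a given graph can be found in \cite{Xu2020}. Tests that remain tractable for large networks build on the decomposable systems of \cite{Massioni2009}. They were obtained for Bernoulli loss in \cite{Hespe2024a}, for heterogeneous Markovian loss in \cite{HW}, and for spatially correlated loss in \cite{Hespe2024b}.

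The test in \cite{HW} assumes an undirected graph on which opposite links have equal transition probabilities. It further requires that \emph{either} opposite links fail together \emph{or} the loss has no memory. The remaining case, bursty and non-reciprocal loss, arises whenever interference persists at one end of a link. Its exclusion looks technical, since the loss is still symmetric in distribution and the stationary expected Laplacian is still symmetric. We ask whether the exclusion changes which agents can be synchronised.

It does, and the answer depends on the arithmetic of the poles. Bursty non-reciprocal links make long spatial waves drift along a ring, much as unbiased noise drives a current in a Brownian ratchet \cite{Reimann2002}. For oscillating agents the drift velocity is in general a complex number, so that some of these waves grow.

Two related fragilities are known. Chains of integrators lose consensus on large networks, and double integrators do so on large directed rings \cite{Tegling2023}. We borrow the long-wave viewpoint from that work, but our graphs are undirected, and the agents that fail include ones that synchronise on all the fixed digraphs of \cite{Tuna2008}. Transmission delays destroy agreement on a prescribed oscillation because they disturb the kernel of the Laplacian \cite{Barkai2026}. Packet loss leaves that kernel intact.

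Section~\ref{sec:mas} sets up the model, and Section~\ref{sec:laplacians} provides two lemmata on the effective Laplacian of a bursty ring. They are used in Section~\ref{sec:analysis}, which contains the main results. Section~\ref{sec:example} treats the harmonic oscillator and Section~\ref{sec:conclusions} concludes.

\subsection{Contribution}
For graphs of bounded degree and transition probabilities in an interval $[\rho_l,\rho_u]\subset(0,1)$ with $\rho_l<\rho_u$, we obtain
\begin{enumerate}[i)]
\item a necessary condition for single-input single-output (SISO) agents to reach consensus on all rings, valid at every gain (Theorem~\ref{thm:necessary}),
\item a sufficient condition for agents with a simple dominant eigenvalue at one, which is independent of the network size and needs no symmetry (Theorem~\ref{thm:sufficient}), and
\item an exact description of the SISO plants that admit a scale-free linear time-invariant (LTI) controller, together with the least number of unit-circle poles of that controller (Theorem~\ref{thm:main}).
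\end{enumerate}
The last item is the main result. Section~\ref{sec:example} shows that the test of \cite{HW} would give false certificates without its either--or clause.

\subsection{Notation and Definitions}
We write $\one$ for the vector of ones, $\be_i$ for the unit vectors and $\iu$ for the imaginary unit. Norms are Euclidean or induced unless stated otherwise, and $\le$ between matrices holds \emph{entry by entry}. A matrix is Schur if its eigenvalues lie in the open unit disc. A transfer function is neutrally stable if its poles lie in the closed unit disc and those on the circle are simple.

In a graph $\mathcal G^0$ with $N$ vertices, $\mathcal N_i$ is the set of vertices that transmit to $i$, and $L^0$ is the Laplacian. The graph has a spanning tree if information from some vertex can reach all others.

\section{Multi-Agent Systems with Non-Reciprocal Packet Loss}\label{sec:mas}
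\subsection{Agents and Links}
Let $\theta_k^{ij}\in\{0,1\}$ indicate that agent $i$ receives the packet of $j\in\mathcal N_i$ at time $k$, and let $L(\theta)$ be the Laplacian with weights $\theta^{ij}$. We study the decomposable MJLS
\begin{equation}\label{eq:mas}
x_{k+1}=\mathcal A(\theta_k)x_k,\quad \mathcal A(\theta)=I_N\otimes A-L(\theta)\otimes K,
\end{equation}
with $A,K\in\mathbb R^{n_x\times n_x}$. A SISO agent has $K=BC$ with a column $B$ and a row $C$, that is,
\begin{gather*}
x^i_{k+1}=Ax^i_k+Bu^i_k,\qquad y^i_k=Cx^i_k,\\
u^i_k=\textstyle\sum_{j\in\mathcal N_i}\theta^{ij}_k\big(y^j_k-y^i_k\big).
\end{gather*}
Its transfer function is $H(z)=\sum_{t\ge1}h_tz^{-t}$, where $h_t=CA^{t-1}B$.

\begin{definition}[Mean-Square Consensus]
The MAS reaches consensus if $\E\|x^i_k-x^j_k\|^2\to0$ for all $i,j$ and all initial conditions $x_0,\theta_0$.
\end{definition}

Throughout, an integer $d\ge2$ and bounds $0<\rho_l<\rho_u<1$ are fixed.

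\begin{assumption}\label{ass:markov}
The graph $\mathcal G^0$ has a spanning tree and $|\mathcal N_i|\le d$. Each $\{\theta^{ij}_k\}$ is a Markov chain whose probabilities
\begin{align*}
p^{ij}&=\mathbb P\big(\theta^{ij}_{k+1}=1\mid\theta^{ij}_k=1\big),\\
q^{ij}&=\mathbb P\big(\theta^{ij}_{k+1}=1\mid\theta^{ij}_k=0\big)
\end{align*}
lie in $[\rho_l,\rho_u]$. Two opposite links may share one chain. Distinct chains are mutually independent.
\end{assumption}

\begin{assumption}\label{ass:symmetric}
The graph is undirected, $p^{ij}=p^{ji}$ and $q^{ij}=q^{ji}$.
\end{assumption}

\begin{assumption}\label{ass:either}
Either all opposite links share their chain, or $p^{ij}=q^{ij}$ on all links.
\end{assumption}

Together, the three assumptions place the MAS in the setting of \cite{HW}. Our subject is the removal of Assumption~\ref{ass:either}.

\subsection{Moment Operators}
Let $\varpi$ be the stationary law of $\theta_k$ and $T$ its transition operator on $L^2(\varpi)$. The chain $e$ has a stationary mean $\bar\theta^e\in[\rho_l,\rho_u]$ and the correlation $\beta_e=p^e-q^e$. We write $\bar L=L(\bar\theta)$. For sets $S$ of chains, the functions
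\[
\chi_S=\prod_{e\in S}\frac{\theta^e-\bar\theta^e}{\sqrt{\bar\theta^e(1-\bar\theta^e)}}
\]
form an orthonormal basis with $T\chi_S=(\prod_{e\in S}\beta_e)\chi_S$. In particular $T$ is self-adjoint. Hence $f_k(\theta)=\E[x_k\mathbb I\{\theta_k=\theta\}]/\varpi(\theta)$ and its analogue for $x_k\otimes x_k$ are propagated by
\[
\mathcal M_1=T\mathcal A\qquad\text{and}\qquad\mathcal M_2=T(\mathcal A\otimes\mathcal A),
\]
where $\mathcal A$ acts by multiplication.

\begin{lemma}\label{lem:moments}
Under Assumption~\ref{ass:markov}, the following hold.
\begin{enumerate}[i)]
\item If $A$ has spectral radius at most one and $\mathcal M_1$ has an eigenvalue outside the closed unit disc, consensus fails.
\item If $1$ is an eigenvalue of $A$ and an algebraically simple eigenvalue of $\mathcal M_2$, and $\mathcal M_2$ has no eigenvalue in $(1,\infty)$, consensus is reached.
\item For stabilisable and detectable SISO agents, consensus depends on the agent only through $H$.
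\end{enumerate}
\end{lemma}
\begin{proof}
On $\one\otimes\mathbb C^{n_x}$, every $\mathcal A(\theta)$ acts as $A$. Consensus is mean-square stability of the MJLS induced on the quotient by this subspace. By \cite[Ch.~3]{Costa2005}, this is equivalent to exponential mean-square stability, and to the second-moment operator of the quotient having spectral radius below one.

In i), $\mathcal M_1$ acts as $T\otimes A$ on functions with values in the subspace. The eigenvalue therefore belongs to the quotient, whose first moments cannot all tend to zero.

In ii), the second-moment operator of the quotient preserves the cone of positive semidefinite matrix functions, so its spectral radius is an eigenvalue \cite[Ch.~1]{Berman1994}. The operator is obtained from $\mathcal M_2$ by factoring out an invariant subspace. That subspace contains the fixed vector $(\one\otimes v)\otimes(\one\otimes v)$, where $Av=v$. No eigenvalue in $[1,\infty)$ is left.

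In iii), the Kalman decomposition makes the quotient block triangular. Its diagonal blocks are constant Schur matrices and the quotient for a minimal realisation of $H$. By variation of constants, it is exponentially mean-square stable if and only if these blocks are.
\end{proof}

\section{Effective Laplacians with Bursty Links}\label{sec:laplacians}
Consider a ring with vertex set $\mathbb Z/N\mathbb Z$, where $3$ divides $N$, and with all $2N$ links independent. Given $a,b,c\in(\rho_l,\rho_u)$ and $\beta>0$, assign to both directions of each edge the probabilities
\begin{equation}\label{eq:ring}
\begin{aligned}
\{3l,3l+1\}:&\quad p=c+\beta(1-c),\ \ q=c-\beta c,\\
\{3l+1,3l+2\}:&\quad p=q=a,\\
\{3l+2,3l+3\}:&\quad p=q=b.
\end{aligned}
\end{equation}
Assumptions~\ref{ass:markov} and \ref{ass:symmetric} hold for small $\beta$. The links in the first line have mean $c$ and correlation $\beta$, and we call them bursty.

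We eliminate the fluctuations of the links by an $L^2$ expansion, as is done for random walks in dynamic environments \cite{Avena2018}. Let $\Pi_s$ be the orthogonal projection onto the span of those $\chi_S$ for which $S$ consists of $s$ bursty links. Then $\Pi_0$ is the expectation and $T=\sum_{s\ge0}\beta^s\Pi_s$. For a complex sequence $g=(g_s)_{s\ge1}$ with $\|g\|_\infty<1/12$, put $G=\sum_{s\ge1}g_s\Pi_s$ and define the $N\times N$ matrix
\begin{equation}\label{eq:leff}
\begin{split}
\Leff(g)&=\Pi_0(I+LG)^{-1}L\Pi_0\\
&=\textstyle\sum_{n\ge0}(-1)^n\,\Pi_0L(GL)^n\Pi_0 .
\end{split}
\end{equation}
In the norm $\max_i\|f^i\|_{L^2(\varpi)}$, the operator $L$ has norm at most $4$. The $n$th term thus has absolute row sums at most $4\cdot3^{-n}$.

\begin{lemma}\label{lem:effective}
Consider a SISO agent on the ring \eqref{eq:ring}, with $A$ of spectral radius at most one. Let $|z|>1$ and $H(z)\ne0$, and suppose that
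\begin{equation}\label{eq:g}
g_s(z)=H(z/\beta^s)
\end{equation}
satisfies $\|g(z)\|_\infty<1/12$. If $-1/H(z)$ is an eigenvalue of $\Leff(g(z))$, then $z$ is an eigenvalue of $\mathcal M_1$.
\end{lemma}
\begin{proof}
Let $\bar y$ be the eigenvector and $u=-(I+LG)^{-1}L\bar y$, so that $H(z)\Pi_0u=\bar y$. Define
\[
f=\textstyle\sum_{t\ge1}z^{-t}T^t(I\otimes A^{t-1}B)u .
\]
Then $zf=T[(I\otimes A)f+(I\otimes B)u]$ and
\[
(I\otimes C)f=H(z)\Pi_0u+Gu=\bar y+Gu .
\]
This function has mean $\bar y$, so $f\ne0$. Moreover $-L(\bar y+Gu)=u$, which gives $zf=\mathcal M_1f$.
\end{proof}

The matrix $\Leff$ commutes with the shift by three. For $\omega\in2\pi\mathbb Z/N$, it therefore acts on vectors of the form $\bar y^j=\mathrm e^{\iu\omega j}v_{j\bmod3}$ through a $3\times3$ matrix $\Lambda_N(\omega,g)$.

Row $i$ of the $n$th term in \eqref{eq:leff} involves only vertices and links within distance $n+1$ of $i$. The series thus makes sense on the infinite line, where it defines a matrix $\Lambda(\omega,g)$ in the same way. Since $\mathrm e<3$, this matrix is holomorphic for complex $|\omega|<1$ and $\|g\|_\infty<1/12$. The terms with $n<N/3$ coincide on the ring and the line. Hence, uniformly in $g$ and $\omega\in2\pi\mathbb Z/N$,
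\begin{equation}\label{eq:finite}
\Lambda_N(\omega,g)=\Lambda(\omega,g)+O(3^{-N/3}).
\end{equation}

The matrix $\Lambda(0,0)$ is the Laplacian of a weighted triangle. Every nearby matrix has exactly one eigenvalue near zero, and this eigenvalue depends holomorphically on the matrix. Denote it by $\mu(\omega,g)$ for $\Lambda$ and by $\mu_N(\omega,g)$ for $\Lambda_N$. From $L\one=0$ we get $\mu(0,g)=0$, so
\begin{equation}\label{eq:drift}
\mu(\omega,g)=-\iu\omega V(g)+O(\omega^2).
\end{equation}
We call $V$ the drift.

\begin{lemma}\label{lem:drift}
Near $g=0$ we have $V(g)=g_1^2U(g)$, where $U$ is holomorphic and is real for real $g$. With $\sigma^2=c(1-c)$ and $\Sigma=ab+bc+ca$,
\begin{gather*}
U(0)=\frac{ab(b-a)\sigma^2}{\Sigma},\qquad \frac{\partial U}{\partial g_1}(0)=\nu\,U(0),\\
\nu=\frac{(a+b)\sigma^2}{\Sigma}-2(1+a+b-c).
\end{gather*}
\end{lemma}
\begin{proof}
If $\ell^\top\Lambda(0,g)=0$ and $\ell\ne0$, first-order perturbation gives
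\[
V=\ell^\top\big(\iu\,\partial_\omega\Lambda(0,g)\big)\one\big/\ell^\top\one ,
\]
which is real for real $g$.

We first evaluate this formula for the Laplacian obtained from $\bar L$ by giving vertex $3l$ the weight $w_+$ for its neighbour $3l+1$, and vertex $3l+1$ the weight $w_-$ for $3l$. The left null vector is
\begin{gather*}
\ell_0=ab+(a+b)w_-,\qquad \ell_1=ab+(a+b)w_+,\\
\ell_2=ab+aw_++bw_- ,
\end{gather*}
and $\iu\,\partial_\omega\Lambda\one=(w_+-b,\;a-w_-,\;b-a)^\top$. Therefore
\begin{equation}\label{eq:triangle}
V=\frac{3ab\,(w_+-w_-)}{3ab+(2a+b)w_++(a+2b)w_-}.
\end{equation}

For a bursty link $e=(i,j)$, let $L_e=\be_i(\be_i-\be_j)^\top$, and note that $L_e^2=L_e$. The terms $n=0,1$ of \eqref{eq:leff} add up to $\bar L-\sigma^2g_1\sum_eL_e$. This Laplacian has $w_+=w_-$ and thus no drift. Because $L$ is affine in $\theta$, the first and the last factor $G$ in every later term act as $g_1\Pi_1$. It follows that $V(g)=O(|g_1|^2)$ uniformly near $g=0$. By Cauchy's formula in $g_1$, the quotient $U=V/g_1^2$ extends holomorphically.

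To find the two coefficients, take $g=(g_1,0,0,\dots)$. We have $(\theta^e-c)\chi_e=\sigma+(1-2c)\chi_e$, while multiplying $\chi_e$ by the fluctuation of another link gives a function annihilated by $\Pi_1$. So $\Pi_1L\Pi_1$ is block diagonal in $e$, with blocks $\bar L+(1-2c)L_e$. Summing \eqref{eq:leff} yields
\[
\Leff=\bar L-\sigma^2g_1\sum_eL_e\big[I+g_1\bar L+g_1(1-2c)L_e\big]^{-1}L_e .
\]
By the Sherman--Morrison formula, this is a Laplacian of the above type with
\[
w_\pm=c-\frac{\sigma^2\gamma_\pm}{1+(1-2c)\gamma_\pm}.
\]
Here $\gamma_+=g_1(X_{00}-X_{10})$ and $\gamma_-=g_1(X_{11}-X_{01})$, where $X=(I+g_1\bar L)^{-1}$ is symmetric. In particular $\gamma_\pm=g_1+O(g_1^2)$. From $\bar L_{00}-\bar L_{11}=b-a$ and $(\bar L^2)_{00}-(\bar L^2)_{11}=2(b-a)(a+b+c)$ we obtain, up to $O(g_1^4)$,
\begin{align*}
\gamma_+-\gamma_-&=-(b-a)g_1^2\,[1-2(a+b+c)g_1],\\
w_+-w_-&=\sigma^2(b-a)g_1^2\,[1-2(1+a+b-c)g_1].
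\end{align*}
The denominator of \eqref{eq:triangle} is $3[\Sigma-(a+b)\sigma^2g_1]+O(g_1^2)$, and the claim follows.
\end{proof}

The drift is of first order in the heterogeneity $b-a$ and of second order in $g_1$. By \eqref{eq:g}, $g_1$ is a value of the agent's transfer function and need not be real.

\section{Analysis for Arbitrary Network Size}\label{sec:analysis}
\subsection{A Necessary Condition}

\begin{theorem}[Phase Condition]\label{thm:necessary}
Suppose that a SISO agent reaches consensus on every ring for all packet loss satisfying Assumptions~\ref{ass:markov} and \ref{ass:symmetric}. Then it is stabilisable and detectable, $H$ is neutrally stable, and every pole $z_0$ of $H$ on the unit circle satisfies
\begin{equation}\label{eq:phase}
h_tz_0^{-t}\in\mathbb R\qquad\text{for all }t\ge1 .
\end{equation}
\end{theorem}
\begin{proof}
With $p=q=\rho$ on all links, consensus of the mean requires $A-\rho\lambda BC$ to be Schur for all eigenvalues $\lambda\ne0$ of $L^0$. The agent is thus stabilisable and detectable. Since $\lambda$ becomes arbitrarily small on large rings, $A$ has spectral radius at most one.

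Let $z_0$ be a pole of order $n$ on the circle, and write $H(z_0(1+s))=rs^{-n}(1+O(s))$ with $r\ne0$. Take the ring \eqref{eq:ring} with $a\ne b$. As $H$ is strictly proper and non-zero, $\|g(z)\|_\infty=O(\beta)$ near $z_0$ and $g_1(z_0)\ne0$ for small $\beta$. Fix such a $\beta$, small enough that Lemma~\ref{lem:drift} gives $V_0\coloneqq V(g(z_0))\ne0$.

Put $\omega=\pm2\pi/N$ and $z=z_0(1+|\omega|^{1/n}\zeta)$. By \eqref{eq:finite} and \eqref{eq:drift},
\[
\frac1{|\omega|}\Big[\frac1{H(z)}+\mu_N\big(\omega,g(z)\big)\Big]\longrightarrow\frac{\zeta^n}{r}\mp\iu V_0
\]
locally uniformly in $\zeta$ as $N\to\infty$. Suppose that, for one of the signs, the limit has a zero with $\re\zeta>0$. By Hurwitz's theorem, the left-hand side then has a zero with $|z|>1$ for all large $N$. Lemmata~\ref{lem:effective} and \ref{lem:moments}\,i) show that consensus fails.

For the two signs together, the zeros of the limit are $2n$ equally spaced points on a circle centred at the origin. They avoid the open right half-plane only if
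\begin{equation}\label{eq:real}
n=1\qquad\text{and}\qquad rV_0\in\mathbb R .
\end{equation}

It remains to deduce \eqref{eq:phase}. On the diagonal $a=b=c$ we have $\nu=-(4+8c)/3$, which is not constant. By continuity, there are two admissible triples, both with $a\ne b$, whose values $\nu$ and $\nu'$ differ. Let $U$ and $U'$ be their functions from Lemma~\ref{lem:drift}. The ratio $J=U'/U$ is holomorphic near zero and real for real $g$, and $\partial_{g_1}J(0)=(\nu'-\nu)J(0)\ne0$. The sequence $g=g(z_0)$ is the same for both triples, so \eqref{eq:real} forces $J(g)\in\mathbb R$ for all small $\beta$.

Assume that \eqref{eq:phase} first fails at $t=\tau$. From $g_s=\sum_th_tz_0^{-t}\beta^{st}$ we get
\[
\im g_1=\beta^\tau\im(h_\tau z_0^{-\tau})+O(\beta^{\tau+1})
\]
and $\sup_{s\ge2}|\im g_s|=O(\beta^{2\tau})$. Integrating the derivative $DJ$ along the segment from $\re g$ to $g$ gives, as $\beta\to0$,
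\begin{align*}
\im J(g)&=DJ(0)[\im g]+o(\|\im g\|_\infty)\\
&=\beta^\tau\,\partial_{g_1}J(0)\,\im(h_\tau z_0^{-\tau})+o(\beta^\tau).
\end{align*}
This is non-zero for small $\beta$, a contradiction.
\end{proof}

\begin{remark}
If a stabilisable, detectable and neutrally stable agent violates \eqref{eq:phase}, the proof shows more. For every sufficiently small $\beta>0$, one of two fixed triples makes the disagreement grow exponentially on \emph{all} sufficiently large rings \eqref{eq:ring}.
\end{remark}

\subsection{A Sufficient Condition}
Under Assumption~\ref{ass:markov} alone, asymmetric probabilities on a path can make the spectral gap of $\bar L$ exponentially small in $N$. Comparing the fluctuations with that gap would give an exponentially small gain. Instead, we establish a maximum principle for the second moment.

\begin{theorem}[Size-Independent Test]\label{thm:sufficient}
Let $A=\diag(1,A_s)$ and $\alpha\coloneqq\max\{\|A_s\|,\rho_u-\rho_l\}<1$. If the upper left entry $K_{11}$ of $K$ is positive and
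\begin{equation}\label{eq:test}
64\,d\,\|K\|^2\le(1-\alpha)\,\rho_l^2\,K_{11},
\end{equation}
then \eqref{eq:mas} reaches consensus for every graph and all packet loss satisfying Assumption~\ref{ass:markov}.
\end{theorem}
\begin{proof}
We verify Lemma~\ref{lem:moments}\,ii). Regard $\mathcal M_2$ as a matrix indexed by pairs of agents, whose entries are operators on $L^2(\varpi)\otimes\mathbb C^{n_x}\otimes\mathbb C^{n_x}$. Let $|\cdot|$ denote the matrix of the norms of the entries, so that $|XY|\le|X||Y|$. We have $\mathcal M_2=I\otimes M+D$, with $M=T\otimes A\otimes A$ and
\begin{multline*}
D=T\big[-L\otimes I\otimes K\otimes A-I\otimes L\otimes A\otimes K\\
+L\otimes L\otimes K\otimes K\big].
\end{multline*}
The operator $M$ fixes $f_*=1\otimes\be_1\otimes\be_1$. It leaves $f_*^\perp$ invariant and has norm at most $\alpha$ there.

\emph{Step 1: Scalar majorants.}
Let $W$ be the adjacency matrix of $\mathcal G^0$ and $\Gamma=W\otimes I+I\otimes W$. The row sums of $\Gamma$ are at most $2d$. Define
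\begin{gather*}
s(\zeta)=\|K\|(2d+\zeta),\qquad \varepsilon=s+\tfrac12s^2,\\
\varphi=\tfrac12s^2+\frac{\varepsilon^2}{1-\alpha-\varepsilon}.
\end{gather*}
Since $|L|\le dI+W$, the first two terms of $D$ together are bounded by $s(\Gamma)$ and the third by $s(\Gamma)^2/2$. Thus $|D|\le\varepsilon(\Gamma)$.

Set $\zeta_0=4d/\rho_l$. By \eqref{eq:test} and $K_{11}\le\|K\|$, we have $s(\zeta_0)\le6d\|K\|/\rho_l\le(1-\alpha)/10$, and so $\varepsilon(\zeta_0)\le1.05\,s(\zeta_0)$. The Taylor series of $\varphi$ therefore has non-negative coefficients and converges at $\zeta_0$, with
\begin{equation}\label{eq:majorant}
\varphi(\zeta_0)\le\frac74\,\frac{s(\zeta_0)^2}{1-\alpha}\le\frac{63\,d^2\|K\|^2}{(1-\alpha)\rho_l^2}<dK_{11}.
\end{equation}

\emph{Step 2: Elimination of $f_*^\perp$.}
Let $z\ge1$ be real. The compression of $zI-\mathcal M_2$ to $\mathbb C^{N^2}\otimes f_*^\perp$ is invertible by a Neumann series, and its inverse is bounded entrywise by $\sum_{j\ge0}\varepsilon(\Gamma)^j/(1-\alpha)^{j+1}$. The Schur complement is the real $N^2\times N^2$ matrix
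\[
F(z)=(z-1)I+K_{11}(\bar L\otimes I+I\otimes\bar L)-E(z),
\]
where $|E(z)|\le\varphi(\Gamma)$. The algebraic multiplicity of $z$ as an eigenvalue of $\mathcal M_2$ equals its order as a zero of $\det F$. Since $D(\one\otimes f_*)=0$, we also have
\begin{equation}\label{eq:rowsum}
F(z)\one=(z-1)\one .
\end{equation}
The row sums of $|E|$ are at most $\varphi(2d)<dK_{11}$. For $z-1\ge dK_{11}$, the matrix $F(z)$ is therefore strictly diagonally dominant and invertible.

\emph{Step 3: Restoring the signs.}
Now let $0\le z-1\le dK_{11}$. From $\bar L\le dI-\rho_lW$ we get $F(z)\le\psi(\Gamma)$, where
\[
\psi(\zeta)=3dK_{11}-\rho_lK_{11}\zeta+\varphi(\zeta)=\textstyle\sum_j\psi_j\zeta^j .
\]
By \eqref{eq:majorant}, $\psi(\zeta_0)<0$. Because $\psi_j\ge0$ for $j\ge2$, the partial sums $c_n=\sum_{j\le n}\psi_j\zeta_0^j$ are negative for all $n\ge1$. Multiplying by the non-negative matrix $R=\sum_{n\ge0}(\Gamma/\zeta_0)^n$ gives
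\[
RF(z)\le R\,\psi(\Gamma)=c_0I+\textstyle\sum_{n\ge1}c_n(\Gamma/\zeta_0)^n .
\]
Hence the off-diagonal entries of $RF(z)$ are non-positive, and they are negative wherever $\Gamma$ is positive. By \eqref{eq:rowsum}, the row sums are $(z-1)R\one$. For $z>1$ they are positive, so $RF(z)$ is strictly diagonally dominant and invertible.

For $z=1$, the matrix $RF(1)$ is the Laplacian of a weighted graph that contains the graph of $\Gamma$. The latter has a spanning tree, rooted at $(i,i)$ for any root $i$ of $\mathcal G^0$. By the matrix-tree theorem, the adjugate of $RF(1)$ is $\one\ell^\top$ with $\ell\ge0$ and $\ell\ne0$. Jacobi's formula and \eqref{eq:rowsum} give
\[
\frac{\mathrm d}{\mathrm dz}\det RF(z)\Big|_{z=1}=\ell^\top RF'(1)\one=\ell^\top R\one>0 .
\]
The eigenvalue $1$ is thus algebraically simple.
\end{proof}

\begin{remark}
Any $A$ with a simple eigenvalue at one and all others inside the unit circle has the required form in suitable coordinates. If $K_{11}>0$, scaling down $K$ always achieves \eqref{eq:test}. The coupling may have any rank, and the agent need be neither positive nor minimum phase. We have not optimised the constant.
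\end{remark}

\subsection{Existence of Scale-Free Controllers}
Let the plant be a minimal realisation of a real, strictly proper SISO transfer function $P\ne0$. A controller is a real, causal, finite-dimensional LTI system $Q$ that maps $u^i$ to the plant input. The agent is the series connection. Thus $H=PQ$, and $x^i$ comprises the states of both plant and controller.

\begin{definition}[Scale-Free Controller]
A controller is scale-free under a set of assumptions if the agent reaches consensus for every $N$, every graph and all packet loss satisfying them. It may depend on $P$, $d$, $\rho_l$ and $\rho_u$.
\end{definition}

In each case below, the first paragraph of the proof of Theorem~\ref{thm:necessary} applies to a scale-free controller, so the product $PQ$ has no cancellation in $|z|\ge1$. In that region, every pole of $P$ is a pole of $H$ of at least the same order, and no zero of $P$ is a pole of $H$.

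For comparison, we first settle the setting of \cite{HW}. The proof adapts the energy argument of \cite{Tuna2008} and the mean-square loop gain used for circulant networks in \cite{Patterson2008,Ma2015}.

\begin{proposition}\label{prop:baseline}
A scale-free controller under Assumptions~\ref{ass:markov} to \ref{ass:either} exists if and only if $P$ is neutrally stable.
\end{proposition}
\begin{proof}
For necessity, it remains to exclude multiple poles of $H$ on the circle. Take a ring with independent stationary links and $p=q=\rho$. Then $u_k=-\rho L^0y_k+v_k$, where the $v^i_k$ are centred and uncorrelated, with $\E\|v_k\|^2=2\rho(1-\rho)\E[y_k^\top L^0y_k]$. Under consensus, $S=\sum_k\E[y_k^\top L^0y_k]$ is finite, and it is positive for suitable $x_0$. Superposition and rotational symmetry give $S\ge2\rho(1-\rho)\gamma_NS$, where
\[
\gamma_N=\frac1N\sum_{l=1}^{N-1}\lambda_l\Big\|\frac{H}{1+\rho\lambda_lH}\Big\|_{\mathcal H_2}^2,\quad\lambda_l=4\sin^2\frac{\pi l}N .
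\]
So $\gamma_N$ is bounded. Near a multiple pole, however, $|H|\ge1/\lambda_l$ on an arc of length at least a constant times $\sqrt{\lambda_l}$. On this arc the fraction has modulus at least $1/(2\lambda_l)$. Each summand is then at least a constant times $\lambda_l^{-1/2}$, and $\gamma_N$ grows at least like $\log N$, a contradiction.

For sufficiency, let $z_1,\dots,z_{n_0}$ be the poles of $P$ on the circle. By interpolation, there is a real polynomial $Q_0$ in $z^{-1}$ with $PQ_0=\sum_jz_j/(z-z_j)+H_s$, where $H_s$ is stable. Take $Q=\kappa Q_0$. By Lemma~\ref{lem:moments}\,iii), we may use the realisation
\[
\xi_{j,k+1}=z_j(\xi_{j,k}+\kappa u_k),\qquad y_k=\textstyle\sum_j\xi_{j,k}+y^s_k,
\]
where $y^s$ is the output of $\kappa H_s$. In one step, $\sum_j\|\xi_{j,k}\|^2$ changes by $2\kappa u_k^\top(y_k-y^s_k)+n_0\kappa^2\|u_k\|^2$.

By Assumptions~\ref{ass:symmetric} and \ref{ass:either}, $\bar L_k=\E[L(\theta_k)\mid\theta_{k-1}]$ is symmetric, with weights at least $\rho_l$. Put $s_k=\E[y_k^\top\bar L_ky_k]$. Then $\E[u_k^\top y_k]=-s_k$, and the Cauchy--Schwarz inequality gives $\E\|u_k\|^2\le2ds_k$. Summing over time, $S_n=\sum_{k=1}^ns_k$ satisfies
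\[
2\kappa\big[1-d\kappa(n_0+2\|H_s\|_{\mathcal H_\infty})\big]S_n\le c_1+c_2\sqrt{S_n}
\]
with constants independent of $n$. Choose $\kappa>0$ so that the bracket is positive. Then $u$ and all $y^i-y^j$ are square summable in expectation, and detectability gives consensus.
\end{proof}

\begin{theorem}[Roots-of-Unity Condition]\label{thm:main}
The following statements are equivalent.
\begin{enumerate}[i)]
\item A scale-free controller exists under Assumptions~\ref{ass:markov} and \ref{ass:symmetric}.
\item A scale-free controller exists under Assumption~\ref{ass:markov} alone.
\item The plant is neutrally stable, and there are an integer $m\ge1$ and a sign $\varsigma\in\{1,-1\}$ such that
\begin{equation}\label{eq:roots}
z^m=\varsigma
\end{equation}
holds for every pole of $P$ on the unit circle and for no zero of $P$.
\end{enumerate}
Suppose that they hold, that $P$ has $n_0\ge1$ poles on the circle, and that $m_*$ is the least $m$ in iii). In both i) and ii), the least number of unit-circle poles of a scale-free controller is $m_*-n_0$.
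\end{theorem}
\begin{proof}
If $P$ is stable, $Q=0$ is scale-free. Statement iii) holds as well, because the equations $z^{2^j}=-1$ have disjoint solution sets and $P$ has finitely many zeros. Assume from now on that $P$ is not stable. Clearly ii) implies i).

\emph{i) implies iii).}
By Theorem~\ref{thm:necessary}, $H$ is neutrally stable, and hence so is $P$. The set $\Omega$ of unit-circle poles of $H$ is non-empty. It contains those of $P$ and no zero of $P$. Let $m_0=\gcd\{t:h_t\ne0\}$ and $z_0\in\Omega$. Since $h_t$ is real, \eqref{eq:phase} gives $z_0^{2t}=1$ whenever $h_t\ne0$, so $z_0^{m_0}=\pm1$.

On the other hand, $H$ is a function of $z^{m_0}$, so $\Omega$ is invariant under multiplication by the $m_0$th roots of unity. Therefore $\Omega$ is the full solution set of one of the equations
\[
z^{m_0}=1,\qquad z^{m_0}=-1,\qquad z^{2m_0}=1 .
\]
This proves iii) with $m=|\Omega|$. The $|\Omega|-n_0\ge m_*-n_0$ points of $\Omega$ that are not poles of $P$ are poles of $Q$.

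\emph{iii) implies ii).}
Let $\zeta_j$ be the zeros of $P$, listed with multiplicity, and let $l$ be its order. For real $\kappa\ne0$, define
\[
H_0(w)=\kappa\,\frac{\prod_j(w-\zeta_j^m)}{w^l(w-\varsigma)},\qquad Q(z)=\frac{H_0(z^m)}{P(z)} .
\]
Both functions are real and strictly proper. Since $\zeta_j^m\ne\varsigma$, the function $H_0$ has a simple pole at $\varsigma$. The numerator of $P$ divides $\prod_j(z^m-\zeta_j^m)$. The non-zero poles of $Q$ are therefore the $m-n_0$ solutions of \eqref{eq:roots} that are not poles of $P$, and they are simple. Realise $Q$ minimally. The eigenvalues of the agent in $|z|\ge1$ are then simple and are poles of $H$, so the agent is stabilisable and detectable.

Take a minimal realisation $(A_0,\kappa B_0,C_0)$ of $H_0$ with $\varsigma A_0=\diag(1,A_s)$ and $\|A_s\|<1$. The system
\[
\xi^i_{k+m}=A_0\xi^i_k+\kappa B_0u^i_k,\qquad y^i_k=C_0\xi^i_k,
\]
with state $(\xi^i_k,\dots,\xi^i_{k+m-1})$ realises $H(z)=H_0(z^m)$. Its characteristic polynomial is $\det(z^mI-A_0)$, so it is stabilisable and detectable for the same reason. By Lemma~\ref{lem:moments}\,iii), it suffices to prove consensus for this realisation.

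For each $j=0,\dots,m-1$, the sequence $\varsigma^k\xi_{j+km}$ solves \eqref{eq:mas} with $A=\varsigma A_0$, $K=\varsigma\kappa B_0C_0$ and the links $\theta_{j+km}$. These links satisfy Assumption~\ref{ass:markov}, because their transition probabilities are convex combinations of $p^{ij}$ and $q^{ij}$. The entry $K_{11}$ is $\varsigma$ times the residue of $H_0$ at $\varsigma$, which is a non-zero multiple of $\kappa$. For $\kappa$ of the right sign and small modulus, Theorem~\ref{thm:sufficient} applies to all $m$ sequences. Taking $m=m_*$ attains the stated number of poles.
\end{proof}

\section{Application Example}\label{sec:example}
The mass with friction studied in \cite{HW} has $P=1/((z-1)(z-0.1))$. By Theorem~\ref{thm:sufficient}, a small positive static gain is scale-free for it under Assumption~\ref{ass:markov} alone. The harmonic oscillator behaves differently. For $0<\vartheta<\pi$, let
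\[
A=\begin{bmatrix}\cos\vartheta&-\sin\vartheta\\ \sin\vartheta&\cos\vartheta\end{bmatrix},\quad B=\kappa\be_1,\quad C=\be_1^\top A .
\]
This is the plant
\[
P(z)=\frac{z\cos\vartheta-1}{z^2-2z\cos\vartheta+1}
\]
with a static gain $\kappa$, which we take in $(0,1/d)$. The agent synchronises on every fixed digraph with a spanning tree and $|\mathcal N_i|\le d$ \cite{Tuna2008}. By the proof of Proposition~\ref{prop:baseline} with $Q_0=2$, the gain is also scale-free under Assumptions~\ref{ass:markov} to \ref{ass:either}.

However, $h_1z_0^{-1}=\kappa\mathrm e^{-\iu\vartheta}\cos\vartheta$ at $z_0=\mathrm e^{\iu\vartheta}$. Unless $\vartheta=\pi/2$, condition \eqref{eq:phase} is violated, and consensus fails on suitable large rings \eqref{eq:ring}.

We now show that on every ring this agent satisfies the inequalities of \cite[Theorem~5]{HW} for the non-zero eigenvalues $\lambda$ of $L^0$, which govern the disagreement. They ask for a positive definite $Y$ and a quadratic form $\Psi(w_1,w_2,w_3,v_1,v_2)$ on $(\mathbb R^2)^5$ with two properties. First, $\Psi$ is positive definite on each subspace
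\begin{equation}\label{eq:uncertainty}
w=\big(\sqrt p\,v_1,\sqrt{1-p}\,v_1,\sqrt p\,v_2\big),\quad p\in[\rho_l,\rho_u].
\end{equation}
Second, with $\|x\|_Y^2=x^\top Yx$, the form
\begin{multline}\label{eq:lmi}
\|Ax+\sqrt\lambda\,w_1\|_Y^2-\|x\|_Y^2+2\|w_2\|_Y^2\\
+\Psi\big(w_1,w_2,w_3,w_3,-\sqrt\lambda\,BCx\big)
\end{multline}
is negative definite in $(x,w)$ for each $\lambda$.

On a ring, $\lambda\le4$. As $\kappa<1/2$, we can pick $\gamma>4$ and $\epsilon>0$ with $\gamma+\epsilon<2/\kappa$. Let a hat denote the second component of a vector, and set
\begin{align*}
\Psi_0={}&\tfrac2\kappa\big(w_1^\top v_2-v_1^\top w_3\big)+\epsilon\big(\|w_3\|^2-\rho_l\|v_2\|^2\big)\\
&+\gamma\big(\|v_1\|^2-\|w_1\|^2-\|w_2\|^2\big),\\
\Psi_1={}&2\big(\hat v_2^2-\hat w_3^2\big)+\hat v_1^2-\hat w_1^2-\hat w_2^2 .
\end{align*}
Both forms are non-negative on \eqref{eq:uncertainty}. For $Y=I$, $\Psi=\Psi_0$ and $\hat w=0$, the form \eqref{eq:lmi} equals
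\begin{multline*}
(\lambda-\gamma)\|w_1\|^2+(2-\gamma)\|w_2\|^2\\
+\big(\gamma+\epsilon-\tfrac2\kappa\big)\|w_3\|^2-\epsilon\rho_l\lambda\kappa^2(Cx)^2 .
\end{multline*}
It is negative semidefinite, with kernel spanned by $x=A^\top\be_2$, $w=0$. Passing to $Y=I-\delta\be_2\be_2^\top$ changes its value at that vector by $-\delta\sin^2\vartheta$. By Finsler's lemma, \eqref{eq:lmi} becomes negative definite on $\hat w=0$ for small $\delta>0$.

In \eqref{eq:lmi}, the form $\Psi_1$ contributes $-\|\hat w\|^2$. Adding a large multiple of it to $\Psi$ therefore gives negative definiteness on the whole space. Finally, adding a small multiple of the identity makes $\Psi$ positive definite on \eqref{eq:uncertainty}. A given ring has finitely many $\lambda$, so these choices can be made for all of them at once. Without Assumption~\ref{ass:either}, the test would thus certify unstable systems, however narrow $[\rho_l,\rho_u]$ is.

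Theorem~\ref{thm:main} tells us when a dynamic controller repairs this. The plant has no zero on the unit circle. If $\vartheta/\pi$ is irrational, no LTI controller is scale-free under Assumptions~\ref{ass:markov} and \ref{ass:symmetric}. If $\vartheta/\pi=l/m$ in lowest terms, one exists, and it needs $m-2$ undamped modes of its own. A 50\,Hz oscillator sampled at 1\,kHz needs eight.

\section{Conclusions}\label{sec:conclusions}
On graphs of bounded degree, either burstiness or non-reciprocity of statistically symmetric links allows a scale-free LTI controller for every neutrally stable SISO plant. Together, and with heterogeneous probabilities, they allow one exactly when in addition some equation $z^m=\pm1$ captures all unit-circle poles and no zero. The either--or clause in \cite{HW} thus marks a real change in what can be achieved.

The obstruction is asymptotic in the network size, and the unstable rings may be very large when the heterogeneity or the correlation is weak. The characterisation does not cover vector-valued messages, time-varying controllers, or protocols that treat each link according to its reception history.

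\end{document}
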